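\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proofref}[1]{\par\medskip\noindent{\bf Proof of #1.}}{\hfill$\square$\par\medskip}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{On A Coin-Tossing Proof For (Ranked) Choice Probabilities\\ Under The Reverse Major Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the Mallows-type ranking model built on the reverse major index (RMJ). Feng and Tang found a closed form for the probability that a participant drawn from this model reports a given top-$k$ list from a given display set. We prove their formula, for all display sets and all $k$, by one count in a classical coin-tossing game. The exponent in the formula is the number of skips in the shortest play that produces the list, and the remaining factor is a product of geometric series. The proof takes about half a page, needs no induction, and relies on no earlier result.
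\end{abstract}

\section{Introduction}

Why should a sum over $n!$ rankings depend only on the few items that a participant is shown? Suppose that a participant with a random ranking of $n$ items sees a display set $S$ and reports an ordered list $\pi_k$ of her $k$ favorites in $S$. The probability $\Pr(\pi_k|S)$ of this \textit{ranked choice} adds up all the ways to place the other items, including those outside $S$.

For the Mallows model \cite{mallows}, evaluating this sum is already an algorithmic problem when $k=1$; see \cite{desir}. Feng and Tang \cite{fengtang} showed that it has a closed form for every $k$ once the Kendall distance is replaced by the \textit{reverse major index (RMJ)}. This formula (their Theorems 1 and 4) is the main result of their paper. It underlies their estimation methods and has since been applied to the alignment of language models \cite{tangfeng}. Their proof passes through three inductions.

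\head{Summary of results and contributions.} This note gives a short, self-contained proof of the formula in its full generality. We scan the items in increasing order, round after round, and toss a coin to decide whether to pick or skip each one. Two facts about this scan are enough.
\begin{itemize}
\item \textit{Deleting items}: scanning all the items and ignoring those outside $S$ is the same as scanning $S$; see Lemma~\ref{lma:delete}.
\item \textit{Counting skips}: the first $k$ picks in the scan of $S$ obey the formula of Feng and Tang; see Lemma~\ref{lma:count}.
\end{itemize}
The second fact is used twice. With $k=n$ it shows that the scan generates the RMJ model, and with general $S$ and $k$ it gives the answer.

\head{Related literature.} The scan is not new. It is the coin-tossing game of Moritz and Williams \cite{moritz}, who studied the order in which $n$ players leave when each leaves at his first head. Its connection with the major index was developed by Rawlings \cite{rawlings} and by Treadway and Rawlings \cite{treadway}. The idea of evaluating a complete order through its shortest sequence of tosses comes from this line of work.

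Equivalently, the scan sorts independent geometric random variables. In this form, the law of the full ranking is given by Stanley \cite[Section 2, equation (2)]{stanley}. Coopman \cite[Theorem 1.1 and Proposition 5.1]{coopman} uses the mirror-image sampler for the major index and deduces that the law is preserved on subsets of items. Up to reversing positions and labels, that is the case $k=|S|$ of the formula, and Lemma~\ref{lma:delete} is the same observation.

What this note adds is the application to ranked choices, together with the observation that the count can be stopped at the $k$th pick. The unfinished round then supplies exactly the extra term in the exponent of Feng and Tang, so the unlisted items never have to be ordered. We know of no earlier proof of their theorem along these lines.\footnote{Our comparisons are with the proof published in \cite{fengtang}. We have not seen the later manuscript of the same authors on this model that is cited in \cite{tangfeng}.}

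\section{The RMJ-based Ranking Model and a Random Scan}\label{sec:model}

\noindent\textbf{Preliminary.} The items are $[n]=\{1,\ldots,n\}$. A ranking $\pi=(\pi(1),\ldots,\pi(n))$ lists them from most to least preferred. A display set is a nonempty set $S\subseteq[n]$, and $M:=|S|$ denotes its size. For $1\le k\le M$, a top-$k$ list in $S$ is a sequence $\pi_k=(x_1,\ldots,x_k)$ of distinct items of $S$. We fix a dispersion parameter $q\in(0,1)$ and put
\[
\psi(m,q):=\prod_{j=1}^{m}\frac{1-q^j}{1-q},\qquad \psi(0,q):=1.
\]

\head{The RMJ-based ranking model.} As in \cite{fengtang}, each item is named by its position in the central ranking. The central ranking is then the identity, with no loss of generality, and the model is
\[
\lambda(\pi):=\frac{q^{d(\pi)}}{\sum_{\tilde\pi}q^{d(\tilde\pi)}},
\qquad\text{where}\qquad
d(\pi):=\sum_{i=1}^{n-1}\I{\pi(i)>\pi(i+1)}\,(n-i).
\]
Let $\pi|_S$ be the list that remains when the items outside $S$ are deleted from $\pi$. The ranked choice probability is
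\[
\Pr(\pi_k|S):=\sum_{\pi}\lambda(\pi)\,\I{\pi|_S\text{ begins with }\pi_k}.
\]

\head{The scan.} Give each item one coin for each round $1,2,\ldots$. The coins are independent, and each says \textit{skip} with probability $q$ and \textit{pick} with probability $1-q$. In every round, the \textit{scan of $S$} visits the items of $S$ that have not yet been picked, in increasing order, and obeys their coins for that round. Since $q<1$, every item is eventually picked, almost surely. Let $\Pi_S$ list the items of $S$ in the order in which they are picked. The same coins are used for all sets $S$, and $\PP$ denotes probability over the coins.

\section{Analysis of the (Ranked) Choice Probabilities}\label{sec:analysis}

This section states the formula and the two lemmas behind it. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Single choices ($k=1$)}

When a single item is chosen, the formula is the ordinal attraction model of Feng, Caldentey and Ryan \cite{fcr}.

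\begin{theorem}[{\cite[Theorem 1]{fengtang}}]\label{thm:single}
If $x$ is the $j$th smallest item of $S$, then
\[
\Pr((x)|S)=\frac{q^{j-1}}{1+q+\cdots+q^{M-1}}.
\]
\end{theorem}

In terms of the scan, $x$ is the first pick from $S$ exactly when the number of skips before that pick is $j-1$ plus a multiple of $M$. The right-hand side is the resulting series $\sum_{a\ge0}(1-q)\,q^{j-1+aM}$.

\subsection{Ranked choices ($k\ge1$)}

\noindent\textbf{Choice probabilities.} For a top-$k$ list $\pi_k=(x_1,\ldots,x_k)$ in $S$, let
\[
d_S(\pi_k):=\sum_{i=1}^{k-1}\I{x_i>x_{i+1}}\,(M-i),
\qquad
L_S(\pi_k):=\big|\{y\in S\setminus\{x_1,\ldots,x_k\}:\ y<x_k\}\big|.
\]

\begin{theorem}[{\cite[Theorem 4]{fengtang}}]\label{thm:ranked}
For every display set $S$, every $1\le k\le M$, and every top-$k$ list $\pi_k$ in $S$,
\begin{equation}\label{eq:main}
\Pr(\pi_k|S)=q^{d_S(\pi_k)+L_S(\pi_k)}\cdot\frac{\psi(M-k,q)}{\psi(M,q)}.
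\end{equation}
\end{theorem}

\head{Proof outline and intermediate results.} The first lemma disposes of the items that are not displayed. The second contains the only computation.

\begin{lemma}[Deleting items]\label{lma:delete}
$\Pi_{[n]}|_S=\Pi_S$.
\end{lemma}

\begin{lemma}[Counting skips]\label{lma:count}
$\PP(\Pi_S\text{ begins with }\pi_k)$ equals the right-hand side of \eqref{eq:main}.
\end{lemma}

For example, take $S=\{1,3,4,6,8,9\}$ and $\pi_4=(8,3,6,4)$. The quickest way for the scan to produce $\pi_4$ is shown below, with the picks boxed.
\begin{center}
\begin{tabular}{clll}
\toprule
Round & Items visited & Skips & Why the round ends\\
\midrule
1 & $1\ \ 3\ \ 4\ \ 6\ \ \boxed{8}\ \ 9$ & $5=M-1$ & $x_1>x_2$\\[3pt]
2 & $1\ \ \boxed{3}\ \ 4\ \ \boxed{6}\ \ 9$ & $3=M-3$ & $x_3>x_4$\\[3pt]
3 & $1\ \ \boxed{4}$ & $1=L_S(\pi_4)$ & the list is complete\\
\bottomrule
\end{tabular}
\end{center}
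The first two rounds account for $d_S(\pi_4)=8$, and the last one for $L_S(\pi_4)=1$. Any slower way differs only by idle circuits through the unpicked items.

\head{Discussion: comparison with earlier arguments.} The proof in \cite{fengtang} first treats $S=[n]$ by a backward induction (their Lemma 1) and derives transition probabilities from it (their Lemma 2). A second backward induction, with six cases, gives conditional choice probabilities (their Lemma 3). Another six-case sum then settles $k=1$. Finally, an induction on $k$ sums over the placements of the undisplayed items. None of these steps is needed here.

One could also assemble a proof from the sampler in \cite{stanley,coopman}. Its law is established there through quasisymmetric functions and through repeated conditioning, respectively. After restricting to $S$, one would still have to sum over the $(M-k)!$ completions of $\pi_k$, which is Lemma 1 of \cite{fengtang}. Our Lemma~\ref{lma:count} replaces both the analysis of the sampler and this summation. It also yields the normalizing constant $\sum_\pi q^{d(\pi)}=\psi(n,q)$, which we therefore do not assume.

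\section{Conclusions}

An RMJ-distributed ranking is the order of picks in a random scan, and each part of the ranked choice formula can be read from that scan. The rounds before the last give $d_S$, the last round gives $L_S$, and the $k$ picks with their idle circuits give the ratio of the $\psi$'s. Undisplayed items have no effect because every item has its own coins.

\appendix

\section{Deriving the Choice Probabilities (Theorems~\ref{thm:single} and~\ref{thm:ranked})}\label{sec:proofs}

\subsection{Proofs of the Two Lemmas}

\begin{proofref}{Lemma~\ref{lma:delete}}
Whichever set is scanned, an item is picked in the first round in which its own coin says \textit{pick}. Both lists sort $S$ by this round, with ties broken in favor of the smaller item.
\end{proofref}

\begin{proofref}{Lemma~\ref{lma:count}}
Call the sequence of skips and picks, up to and including the $k$th pick, a \textit{run}. Every visit uses a new coin, so a run with $s$ skips has probability $(1-q)^kq^s$.

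\smallskip
\underline{Step 1: sum over the runs.} Once $x_1,\ldots,x_{i-1}$ have been picked, the scan cycles through the remaining $M-i+1$ items until its next pick. Let $s_i$ be the number of skips it needs to reach $x_i$ for the first time; this depends only on $S$ and $x_1,\ldots,x_i$. The next pick is $x_i$ if and only if it comes after exactly $s_i+a_i(M-i+1)$ further skips, for some integer $a_i\ge0$. The runs that produce $\pi_k$ thus correspond one-to-one to the vectors $(a_1,\ldots,a_k)$, and their total probability is
\[
\prod_{i=1}^{k}\ \sum_{a_i\ge0}(1-q)\,q^{s_i+a_i(M-i+1)}
=q^{s_1+\cdots+s_k}\prod_{i=1}^{k}\frac{1-q}{1-q^{M-i+1}}
=q^{s_1+\cdots+s_k}\cdot\frac{\psi(M-k,q)}{\psi(M,q)}.
\]

\underline{Step 2: count the skips by rounds.} The exponent $s_1+\cdots+s_k$ is the number of skips in the shortest run, where every $a_i$ is $0$. This run picks $x_1$ in round 1. It picks $x_{i+1}$ in the same round as $x_i$ if $x_i<x_{i+1}$, and in the next round if $x_i>x_{i+1}$. So the rounds before the last correspond one-to-one to the indices $i<k$ with $x_i>x_{i+1}$, where $x_i$ is the final pick of the round. Such a round skips precisely the items that are still unpicked at its end, and there are $M-i$ of them. The last round stops at $x_k$, so it skips precisely the items of $S\setminus\{x_1,\ldots,x_k\}$ that are smaller than $x_k$. Hence $s_1+\cdots+s_k=d_S(\pi_k)+L_S(\pi_k)$.
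\end{proofref}

\subsection{Combining the Lemmas}

\begin{proofref}{Theorems~\ref{thm:single} and~\ref{thm:ranked}}
A full ranking $\pi$ has $d_{[n]}(\pi)=d(\pi)$ and $L_{[n]}(\pi)=0$. So Lemma~\ref{lma:count} with $S=[n]$ and $k=n$ gives $\PP(\Pi_{[n]}=\pi)=q^{d(\pi)}/\psi(n,q)$. This probability distribution is proportional to $q^{d(\pi)}$, and therefore equals $\lambda$. For general $S$ and $k$, Lemma~\ref{lma:delete} now gives
\[
\Pr(\pi_k|S)=\PP\big(\Pi_{[n]}|_S\text{ begins with }\pi_k\big)=\PP\big(\Pi_S\text{ begins with }\pi_k\big),
\]
and Lemma~\ref{lma:count} yields \eqref{eq:main}. Theorem~\ref{thm:single} is the case $k=1$, where $d_S=0$ and $L_S=j-1$.
\end{proofref}

\end{document}
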